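# Termination of a Nonmonotone Filter SQP Method Is Undecidable on a Convex Quadratically Constrained Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pu proposed a nonmonotone filter trust region SQP method and stated that all its cluster points are KKT points. We show that this fails even with a strongly convex quadratic objective, convex quadratic constraints, a regular solution and exact Hessians of the Lagrangian. On one such problem with rational data, it is undecidable whether the method, run in exact arithmetic from a given feasible point with zero multipliers, reaches the solution or stays away from the feasible set forever. This holds for every memory length, every filter margin $\gamma\le0.9$ and every sufficiently large initial radius. All full steps are accepted, so the result also holds for the classical full-step SQP iteration. We further give an attracting cycle of period three in three variables, and show that full steps cannot produce period two on this class of problems.

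*AMS Mathematics Subject Classification:* 90C55, 90C25, 03D35.

*Key words and phrases:* Nonmonotone filter, SQP, Convex quadratic constraints, Cycling, Undecidability.

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$

where $f$ is a strongly convex quadratic function on $R^n$ and each $c_i$ is a convex quadratic or affine function. We call (1) a convex QCQP. Put $C=(c_1,\dots,c_m)^T$, $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$.

Given a point $x$ and multipliers $\mu\ge0$, the SQP method with exact Hessians solves

$$\min\ g(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad C(x)+A(x)^Td\le0,\qquad H=\nabla^2f+\sum_i\mu_i\nabla^2c_i. \tag{2}$$

The *full step* leads to $(x',\mu')$, where $x'=x+d$ and $\mu'$ is a multiplier vector of (2). Full steps converge quadratically near a regular solution [14].

Away from the solution, the filter of Fletcher and Leyffer [6, 7] judges a step by comparing its objective value and constraint violation with stored pairs. Wang and Pu [18], following Su and Pu [16], use only the last $M$ iterates. They compare the violation with a maximum, as in [8], and the objective with a weighted mean, as in [17]. They state that the violation tends to zero (Lemma 4), that the steps tend to zero (Theorem 1), and that every cluster point is a KKT point (Theorem 2).

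Their proof of Lemma 4 covers only runs in which the same one of the two comparisons succeeds at all large iterations. It is natural to hope that the statements survive under stronger hypotheses. Problem (1) with exact Hessians is a very favorable case, since the model of the Lagrangian is exact and (2) is consistent whenever (1) is feasible.

We prove that all three statements fail in this case, and that no algorithm can identify the starting points for which they hold. With a filter margin at most $0.9$ and a sufficiently large initial radius, we obtain the following results.

- The method can reproduce exactly the computation of any two-counter machine, and it reaches the solution precisely when the machine halts (Theorem 1).
- Hence, on one fixed convex QCQP, termination is undecidable and the terminating runs obey no computable iteration bound (Theorem 2).
- In three variables, the method approaches a cycle of period three for an open set of problems and starting pairs (Theorem 3). This is the shortest period that full steps allow (Theorem 4).

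The closest earlier examples we know are Chamberlain's cycles for a variable metric SQP method with changing penalty weights [3], and the cycles of the Newton-min method for linear complementarity problems [1]. See [12] for a recent nonconvergence example for the DFP method.

On the computational side, the convergence set of Newton's method for a polynomial can be undecidable in the real number model [2]. That result concerns real inputs, whereas ours concerns Turing machines and rational inputs. The simplex method is also known to encode hard computations in its path [4, 5]. We know of no earlier cycle or undecidability result for the iteration (2) on convex QCQPs. The simulation of machines by piecewise linear maps is a known idea [11, 15]. Our contribution is to realize such maps exactly by SQP steps that the filter accepts.

Section 2 recalls the algorithm and proves two lemmas. Section 3 describes the problem and computes one step on it. Section 4 proves the main theorems, and Section 5 gives the small example.

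## 2. Preliminaries

Let $\phi(x)=\max\{0,c_1(x),\dots,c_m(x)\}$ and $h=\phi^2$. We write $e$ for a vector of ones, $w^+$ for the componentwise positive part of $w$, and $f_k$ for $f(x_k)$, and so on.

The method of [18] keeps a window of at most $M$ recent iterates, including the current one. Let $\bar h_k$ be the largest value of $h$ in the window. Let $\bar f_k$ be the larger of $f_k$ and a weighted mean of the values of $f$ in the window. We use only that $\bar h_k\ge h_k$ and $\bar f_k\ge f_k$.

**Algorithm A** ([18]). The parameters are $\gamma,\rho\in(0,1)$ and $\gamma_2>1$.

*Step 1.* Compute the least $z_k\ge0$ such that $C_k+A_k^Td\le z_ke$ has a solution with $\|d\|\le\Delta_k$. Stop if $z_k\ne0$ and the solution found is $0$.

*Step 2.* Minimize $g_k^Td+\frac12d^TH_kd$ under these constraints. Call the minimizer $d_k$ and the minimum $-\mathrm{pred}_k$. Stop if $d_k=0$.

*Step 3.* Go to Step 5 unless

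$$h(x_k+d_k)\le(1-\gamma)\bar h_k\quad\text{or}\quad f(x_k+d_k)\le\bar f_k-\gamma h(x_k+d_k).$$

*Step 4.* Go to Step 5 if $\mathrm{pred}_k\ge h_k-z_k^2$ and $\bar f_k-f(x_k+d_k)<\rho\,\mathrm{pred}_k$. Otherwise go to Step 6.

*Step 5.* Reduce $\Delta_k$ and return to Step 1.

*Step 6.* Set $x_{k+1}=x_k+d_k$, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$, update $H_k$, and begin the next iteration.

Step 4 is printed in [18] with an undefined quantity in place of the last $\mathrm{pred}_k$. We follow condition (16) of that paper, which its proofs use. Throughout, $H_k$ is the matrix in (2) formed with the multipliers $\mu_k$ of the preceding subproblem.

The assumptions of [18] are smoothness (A1), bounded iterates (A2), uniformly positive definite and bounded $H_k$ (A3), bounded multipliers, and

$$h_k-z_k^2\ge\beta\Delta_k\min\{h_k,\Delta_k\}. \tag{A4}$$

In all our runs the iterates and multipliers are bounded and $z_k=0$. So A1–A3 hold, and A4 holds with $\beta=1/\sup_k\Delta_k$ whenever the radii stay bounded, for instance when they are constant.

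Call a step from $x$ to $x'$ *safe* if

$$h(x')\le h(x)/10\quad\text{or}\quad f(x')\le f(x)-h(x'). \tag{3}$$

**Lemma 1.** Let $\gamma\le0.9$. If the full step $d\ne0$ at $(x_k,\mu_k)$ is safe and $\|d\|<\Delta_k$, then Algorithm A takes it at the first trial and does not reduce the radius.

*Proof.* We have $z_k=0$, and the subproblem of Step 2 has the same solution and multipliers as (2). Step 3 is passed by (3). Since $f$ is quadratic and $H_k-\nabla^2f$ is positive semidefinite, $f_k-f(x_k+d)\ge\mathrm{pred}_k$. If $\mathrm{pred}_k\ge h_k\ge0$, it follows that $\bar f_k-f(x_k+d)\ge\rho\,\mathrm{pred}_k$. So Step 4 is passed too. □

Every constraint we construct has the form $c_i=\omega_i^2+\theta_i$ with $\omega_i,\theta_i$ affine. Write $\omega_i$ and $\omega_i'$ for the values at $x$ and $x'$. The linearization of $c_i$ at $x$, evaluated at $x'$, equals

$$c_i(x')-(\omega_i'-\omega_i)^2, \tag{4}$$

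and the stationarity condition of (2) is

$$\nabla f(x')+\sum_i\Big(2\big[\mu_i(\omega_i'-\omega_i)+\mu_i'\omega_i\big]\nabla\omega_i+\mu_i'\nabla\theta_i\Big)=0. \tag{5}$$

Multiplying a constraint by a positive number divides its multiplier by that number and leaves the full steps unchanged. We may therefore compute the steps first and scale the constraints afterwards to obtain (3).

Let $W$ be an $N\times N$ matrix. Call an orbit $w_{k+1}=(Ww_k)^+$ *admissible with halting time* $T\in\{0,1,\dots,\infty\}$ if it stays in $[0,1]^N$ and its first component is $0$ for $k<T$ and $1$ for $k\ge T$.

A two-counter machine has finitely many instructions. Each one either increments a counter and jumps, or tests a counter and jumps according to whether it is zero, decrementing it if it is not. There is also one halting instruction. By Minsky's theorem [13, Chapter 14], there is a fixed machine for which it is undecidable whether it halts from the counter values $(r,0)$, given $r$. The next lemma is a variant of the standard simulations [11, 15].

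**Lemma 2.** For every two-counter machine there is a rational matrix $W$ with the following property. From any initial configuration one can compute a rational $w_0$ whose orbit is admissible and has the same halting time as the machine.

*Proof.* Give each instruction a block of three coordinates. Encode a configuration with counters $r_1,r_2$ by the vector $\xi$ whose block for the current instruction is $(1,2^{-r_1},2^{-r_2})$ and whose other blocks vanish.

Write a block as $(\sigma,\eta,\zeta)$, where $\eta$ belongs to the counter on which its instruction acts (either counter for the halting instruction). For each block form the five numbers

$$\sigma,\quad\eta,\quad\zeta,\quad\sigma_0=(2\eta-\sigma)^+,\quad\zeta_0=(\zeta+2\eta-2\sigma)^+.$$

Together they form a vector $w=(D\xi)^+\in[0,1]^N$, where $D$ is an integer matrix. The pair $(\sigma_0,\zeta_0)$ equals $(1,\zeta)$ if the block is current and its counter is zero. Otherwise it equals $(0,0)$.

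The next configuration is the sum of the following contributions, each placed in the appropriate coordinates.

- An increment sends $(\sigma,\eta/2,\zeta)$ to its successor.
- A test sends $(\sigma_0,\sigma_0,\zeta_0)$ to its zero successor and $(\sigma-\sigma_0,\,2(\eta-\sigma_0),\,\zeta-\zeta_0)$ to its other successor.
- The halting instruction sends its block to itself.

So the next configuration is $Ew$ for a rational matrix $E$. Take $W=DE$, and list the entry $\sigma$ of the halting block first. □

## 3. Description of the problem

Indices $j,l$ are taken modulo 3. Let $V_0,V_1,V_2$ be the unit vectors and $O$ the origin in the space of $\tau=(\tau_0,\tau_1,\tau_2)$. Table 1 defines affine functions $p_j,\ell_j$ by their values at these four points. Its last row lists the values of the convex quadratic $q_j=p_j^2+\ell_j$.

| | $V_j$ | $V_{j+1}$ | $V_{j+2}$ | $O$ |
|---|---|---|---|---|
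| $p_j$ | 0 | 8 | 5 | −5 |
| $\ell_j$ | 21 | 0 | −25 | −55 |
| $q_j$ | 21 | 64 | 0 | −30 |

Table 1

Define two more affine functions by their values at $V_0,V_1,V_2,O$: the function $p_*$ takes the values $0,8,5,5$, and $\ell_*$ takes the values $-2,-2,-2,-26$. Put $s_j=1-\tau_j$.

By (4), the linearization of $q_j$ takes the values

$$0,\ -9,\ -4\quad\text{on the moves}\quad V_j\to V_{j+1},\quad V_{j+1}\to V_{j+2},\quad V_{j+2}\to V_j. \tag{6}$$

Fix a rational $N\times N$ matrix $W$. Let $\varepsilon>0$ be rational and sufficiently small in terms of $W$, and put $\delta=\varepsilon^7$ and $L=30/\varepsilon^2$. Constants in $O(\cdot)$ depend only on $W$.

The vector $x\in R^{7N+6}$ consists of $\tau$, three scalars $t,y,u$, and seven vectors $v,a^j,b^j\in R^N$. Problem $P(W)$ is to minimize

$$f(x)=t+\varepsilon(\tau_0+2\tau_2)+\varepsilon^2\Big(u+3y+\sum_je^T(a^j+b^j)\Big)+\varepsilon^3e^Tv+\frac\delta2\|x\|_2^2$$

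subject to the following constraints, for all $j$ and $i=1,\dots,N$:

$$\begin{aligned}
&\text{(C1)} && \tau\ge0,\quad \tau_0+\tau_1+\tau_2\le1,\\
&\text{(C2)}_j && q_j(\tau)\le t,\\
&\text{(C3)} && p_*(\tau)^2+\ell_0(\tau)+\varepsilon^3(2v_1-\varepsilon)\le t,\\
&\text{(C4)} && \ell_*(\tau)\le t,\\
&\text{(C5)}_j && (s_j+v_i)^2\le a_i^j,\quad (s_j-v_i)^2\le b_i^j,\\
&\text{(C6)}_j && \tfrac14W(a^j-b^j)-s_{j+1}e\le v,\\
&\text{(C7)} && (y-\tau_0)^2\le u,\\
&\text{(C8)} && v\ge0,\quad y\ge0.
\end{aligned}$$

This is a convex QCQP with rational data. We call the five constraints (C2)–(C4) the *clock constraints*. The constraints have the following roles.

- The constraints (C2) move $\tau$ around $V_0,V_1,V_2$.
- While $\tau$ moves, the linearizations of (C5) recover the old value of $v$, and (C6) and (C8) replace it by $(Wv)^+$.
- When the machine halts, (C3) takes over the multiplier of (C2)$_0$. Its different curvature sends $\tau$ to $O$.
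- Constraint (C7) starts the process from zero multipliers.

Denote the multipliers of (C5)$_j$ by $\alpha^j,\beta^j$, those of (C6)$_j$ by $\pi^j$, and that of (C7) by $\nu$.

**Definition.** A pair $(x,\mu)$ with $\mu\ge0$ and $0\le v\le\varepsilon e$ is a *starting pair* if $\tau=V_2$, $y=L$ and $\mu=0$. It is *balanced* if:

(a) $y=0$ and $\nu\le\varepsilon^2+\delta$;

(b) exactly one clock constraint, called the *carrier*, has a nonzero multiplier, and this multiplier is within $26\delta$ of $1$;

(c) $|\alpha_i^l+\beta_i^l-2\varepsilon^2|\le4\delta$ for all $i,l$, and $|\alpha_i^l-\beta_i^l|\le4\delta$ whenever $\tau_{l+1}=0$.

Table 2 lists the starting pairs and three types of balanced pairs, together with the transitions we shall prove.

| type | $\tau$ | carrier | $\tau'$ | $v'$ | next carrier |
|---|---|---|---|---|---|
| start | $V_2$ | none | $V_0$ | $(Wv)^+$ | (C2)$_2$ |
| run | $V_j$ | (C2)$_{j-1}$ | $V_{j+1}$ | $(Wv)^+$ | (C3) if $j=0$ and $v_1'=\varepsilon$; otherwise (C2)$_j$ |
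| exit | $V_1$ | (C3) | $O$ | $0$ | (C4) |
| rest | $O$ | (C4) | $O$ | $0$ | (C4) |

Table 2

**Lemma 3.** Let $(x,\mu)$ be of a type in Table 2. For the first two types, assume that $(Wv)^+\le\varepsilon e$ and that the first component of $(Wv)^+$ is $0$ or $\varepsilon$.

Then the full step has $\tau'$ and $v'$ as in the table and $y'=0$. The values $t',a',b',u'$ make the linearizations of the next carrier, (C5) and (C7) active. Every multiplier vector $\mu'$ of (2) is $O(1)$ and makes $(x',\mu')$ balanced, with the stated carrier. For the rest type, all active constraints have positive multipliers.

*Proof.* Problem (2) is strictly convex. It is therefore enough to show that the proposed $x'$ is feasible for it and to solve (5) with nonnegative multipliers on the active constraints.

*Feasibility.* Consider a move $V_j\to V_{j+1}$. By (6), the linearized left sides of the constraints (C2) are $0,-9,-4$, and $0$ belongs to (C2)$_j$. The linearized left side of (C3) equals that of (C2)$_0$, plus $\varepsilon^4$ if $v_1'=\varepsilon$ and minus $\varepsilon^4$ if $v_1'=0$. The left side of (C4) is $-2$.

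On a move to $O$, the linearized left sides of (C2) and (C3) are at most $-30$ by (4), while that of (C4) is $-26$. In every case the next carrier is the only active clock constraint, and $t'\in\{0,\varepsilon^4,-26\}$.

By (4), all entries of $a'$ and $b'$ have modulus at most $2$, and

$$\tfrac14(a'^{\,l}-b'^{\,l})=s_lv'+(s_l'-s_l)v. \tag{7}$$

If $\tau_{l+1}'=0$, then $s_{l+1}'=1$ and (7) is $O(\varepsilon)$. So (C6)$_l$ holds strictly and $\pi'^{\,l}=0$. If $\tau_{l+1}'=1$, then $\tau=V_l$, so $s_l=0$ and $s_l'=1$. In this case (C6)$_l$ reads $Wv\le v'$, which is true. The remaining constraints hold by construction.

We now solve (5), one group of components at a time.

*Components $t,u,y$.* The next carrier has multiplier $1+\delta t'$, which gives (b). Also $\nu'=\varepsilon^2+\delta u'$. For a starting pair $u'=1-(L+1)^2$, so $\nu'=\varepsilon^2-O(\varepsilon^3)$. For the other types $|u'|\le1$. Hence $0<\nu'\le\varepsilon^2+\delta$, which gives (a).

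With $\omega=y-\tau_0$, the multiplier of $y\ge0$ is

$$3\varepsilon^2+2\nu(\omega'-\omega)+2\nu'\omega.$$

For a starting pair this is positive, because $\nu=0$ and $\omega=L$. For the other types $\omega,\omega'\in\{0,-1\}$, so it is at least $3\varepsilon^2-2(\varepsilon^2+\delta)>0$.

*Components $a,b$.* These give

$$\alpha'^{\,l}=\varepsilon^2e+\delta a'^{\,l}+\tfrac14W^T\pi'^{\,l},\qquad \beta'^{\,l}=\varepsilon^2e+\delta b'^{\,l}-\tfrac14W^T\pi'^{\,l}. \tag{8}$$

Since $\pi'^{\,l}=0$ when $\tau_{l+1}'=0$, condition (c) follows.

*Component $v_i$.* The multiplier of $v_i\ge0$ and the numbers $\pi_i'^{\,l}$ must add up to

$$\begin{aligned}
F_i={}&\varepsilon^3+\delta v_i'+2\varepsilon^3\kappa_i+2\sum_l\Big[(\alpha_i^l+\beta_i^l)(v_i'-v_i)+(\alpha_i'^{\,l}+\beta_i'^{\,l})v_i\Big]\\
&+2\sum_l\Big[(\alpha_i^l-\beta_i^l)(s_l'-s_l)+(\alpha_i'^{\,l}-\beta_i'^{\,l})s_l\Big].
\end{aligned}$$

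Here $\kappa_1$ is the new multiplier of (C3), and $\kappa_i=0$ for $i>1$.

The second sum is $O(\delta)$. Indeed, $\alpha_i^l-\beta_i^l=O(\delta)$ unless $\tau=V_{l+1}$. In that case $\tau'$ is $V_{l+2}$ or $O$, so $s_l'=s_l=1$. Likewise $\alpha_i'^{\,l}-\beta_i'^{\,l}=O(\delta)$ unless $\tau'=V_{l+1}$, and in that case $s_l=0$. Together with (8), this also shows that $F_i$ does not depend on $\pi'$.

For a balanced pair we obtain

$$F_i=\varepsilon^3+2\varepsilon^3\kappa_i+12\varepsilon^2v_i'+O(\delta).$$

For a starting pair the same formula holds with $v_i$ in place of $v_i'$. In both cases $0<F_i\le16\varepsilon^3$.

At least one lower bound on $v_i$ is active at $x'$, so $F_i$ can be distributed among the active bounds. Every nonnegative distribution has $\pi'=O(\varepsilon^3)$. Then (8) gives $\alpha',\beta'>0$.

*Components $\tau$.* The objective, (C5) and (C6) contribute $O(\varepsilon)$. Constraint (C7) contributes $O(\varepsilon^2)$, except for a starting pair, where it contributes

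$$-2\nu'L\nabla\tau_0=(-60+O(\varepsilon))\nabla\tau_0.$$

If the next carrier is quadratic, its function $p_j$ or $p_*$ vanishes at the old $\tau$. If the old carrier is quadratic, its function $p_{j-1}$ or $p_*$ changes from $8$ to $5$. So the terms of (5) other than those of (C1) add up to $\nabla G+O(\varepsilon)$, where $G$ is the affine function below.

| type | $G$ | $V_0$ | $V_1$ | $V_2$ | $O$ |
|---|---|---|---|---|---|
| start | $\ell_2-60\tau_0$ | **−60** | −25 | 21 | −55 |
| run, $j=0$ | $\ell_0-6p_2$ | −27 | **−30** | −25 | −25 |
| exit | $\ell_*-6p_*$ | −2 | −50 | −32 | **−56** |
| rest | $\ell_*$ | −2 | −2 | −2 | **−26** |

Table 3

The other two run cases follow by a cyclic shift. In each row, the value at $\tau'$ is at least $3$ below the values at the other vertices. For small $\varepsilon$, the three facets of the simplex that meet at $\tau'$ therefore receive positive, bounded multipliers.

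Thus $x'$ solves (2). The formulas above were forced by (5) and complementarity, so they hold for every multiplier vector. For the rest type, (C6) is inactive and all the multipliers just computed are positive. □

## 4. Global nonconvergence

From now on, (C2)$_0$ is multiplied by $\varepsilon$ and every other constraint of $P(W)$ by $L^{-2}$. This changes $h$ but not the full steps.

For $w\in[0,1]^N$, define the point $X(w)$ by

$$\tau=V_2,\quad t=65,\quad v=\varepsilon w,\quad a^j=b^j=2e,\quad y=L,\quad u=L^2.$$

Substitution shows that $X(w)$ is feasible.

**Theorem 1.** Let $W$ be rational and $\varepsilon$ sufficiently small. Then $P(W)$ has a unique solution $x^*$, at which the active gradients are linearly independent and strict complementarity holds. Moreover, there is a number $\bar\Delta$ with the following property.

Let $\{w_k\}$ be an admissible orbit with halting time $T$. Run Algorithm A with exact Hessians from $x_0=X(w_0)$ and $\mu_0=0$, with $\gamma\le0.9$, $\Delta_0>\bar\Delta$, and any memory length and weights. Then every full step is accepted, and:

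(i) if $T<\infty$, the algorithm stops at $x_k=x^*$ for some $k$ with $T+2\le k\le T+4$;

(ii) if $T=\infty$, the iterates and multipliers are bounded, the $v$-part of $x_k$ is $\varepsilon w_k$ for every $k$, and

$$\inf_{k\ge1}h_k>0,\qquad \inf_{k\ge0}\|d_k\|>0.$$

*Proof.* Let $x^*$ be the point with $\tau=0$, $t=-26$, $v=0$, $a^j=b^j=e$ and $y=u=0$. By Lemma 3 and (4), the full step from any pair of rest type leads to $x^*$.

There is a pair of rest type with $x=x^*$. Hence $x^*$ is a KKT point with positive multipliers on all active constraints, and it is the unique solution by strong convexity. The active constraints are $\tau\ge0$, (C4), $v\ge0$, (C5), $y\ge0$ and (C7). In this order each scalar constraint introduces one new variable, so their gradients are independent.

*The full steps.* The map $v\mapsto(Wv)^+$ is positively homogeneous. By Lemma 3 and induction, $x_k$ has $\tau=V_{k-1}$ and $v=\varepsilon w_k$ up to the first index $K$ at which (C3) is the carrier.

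If $T=\infty$, there is no such index. Otherwise $K$ is the least index with $K\ge T$ and $K\equiv2\pmod 3$. The next pair is then of rest type, and $x_{K+1}\ne x^*$ because its part $a^1$ differs from $e$. Finally $x_{K+2}=x^*$ and $d_{K+2}=0$.

All these points lie in a bounded set that does not depend on the orbit. Let $\bar\Delta$ be its diameter.

*Acceptance.* By Lemma 1, it remains to show that every nonzero step is safe.

We have $f_0\ge\varepsilon^2L^2=900/\varepsilon^2$. At $x_1$ we have $u=1-(L+1)^2$, so $f_1=-900/\varepsilon^2+O(1/\varepsilon)<0$. The largest violation at $x_1$ is that of (C7), namely $(1+1/L)^2\in[1,2]$. So the first step satisfies the second inequality in (3).

For $k\ge2$ with $\tau\ne O$, Table 1 gives the following values.

| $\tau$ | $V_0$ | $V_1$ | $V_2$ |
|---|---|---|---|
| $f_k$ | $\varepsilon+O(\varepsilon^2)$ | $O(\varepsilon^2)$ | $2\varepsilon+O(\varepsilon^2)$ |
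| $\phi(x_k)$ | $21\varepsilon$ | $64\varepsilon+O(\varepsilon^5)$ | $64L^{-2}$ |

Table 4

The step from $x_1$ to $x_2$ and every step $V_1\to V_2$ satisfy the first inequality in (3). Each later step $V_2\to V_0$ or $V_0\to V_1$ lowers $f$ by $\varepsilon+O(\varepsilon^2)$ and ends with $h=O(\varepsilon^2)$, so it satisfies the second.

The exit step lowers $f$ by $26+O(\varepsilon)$ and ends with $h=O(\varepsilon^8)$. The last step ends with $h=0$. So all steps are safe, which proves (i). Part (ii) follows from Table 4 and the fact that $\tau$ changes vertex at every step. □

The choice $W=0$, $w_0=0$ with constant radii gives a run that satisfies all the assumptions of [18] and has no feasible cluster point. It contradicts Lemma 4, Theorem 1 and Theorem 2 of that paper. Other choices of $W$ give much more.

**Theorem 2.** There is one convex QCQP with rational data, whose solution satisfies linear independence and strict complementarity, and there is a computable sequence $x^{(0)},x^{(1)},\dots$ of feasible rational points, with the following properties. Run Algorithm A from $x^{(r)}$ in exact arithmetic, with exact Hessians, $\mu_0=0$, $\gamma\le0.9$, and $\Delta_0$ above a constant independent of $r$.

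(i) Each run either terminates at the solution, or is infinite and has no feasible cluster point.

(ii) No algorithm decides, given $r$, which alternative occurs.

(iii) No computable function of the bit length of $x^{(r)}$ bounds the number of iterations of the terminating runs.

The same statements hold for the full-step iteration (2).

*Proof.* Apply Lemma 2 to Minsky's machine and take the problem $P(W)$. Let $x^{(r)}=X(w_0)$, where $w_0$ encodes the counter values $(r,0)$. Theorem 1 gives (i), and shows that the run terminates exactly when the machine halts. This gives (ii).

A terminating run has at least $T$ iterations. A bound as in (iii) would therefore give a computable bound on every finite halting time, and halting would be decidable. Finally, all steps in these runs are full steps. □

**Remark 1.** Full steps are invariant under a change of scale of the variables. By rescaling, the constant $\bar\Delta$ can be made smaller than any prescribed radius. In particular, the values $\gamma=0.02$, $M=3$ and $\Delta_0=1$ used in the tests of [18] are covered. The quasi-Newton update used in those tests is not treated here.

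**Remark 2.** The failing runs can be chaotic. Let

$$Ww=(0,\ w_2,\ 2w_3-2w_4,\ 4w_3-4w_4-w_2)^T,$$

where subscripts now denote components. On vectors $(0,1,\eta,(2\eta-1)^+)^T$ with $\eta\in[0,1]$, the map $w\mapsto(Ww)^+$ acts as the tent map $\eta\mapsto\min\{2\eta,2-2\eta\}$. This map has dense orbits, so some runs in Theorem 1 have uncountably many cluster points, all infeasible.

## 5. A numerical example

Theorem 2 relies on exact arithmetic. The cycle behind it is stable under perturbation, and it can be shown in a small problem.

Use the variables $(\tau_0,\tau_1,t)\in R^3$, put $\tau_2=1-\tau_0-\tau_1$, and take $q_j$ from Table 1. Consider

$$\begin{aligned}
\min\quad & t+\tfrac12\tau_0+\tau_2+\tfrac12\big(t^2+\tau_0^2+\tau_1^2+\tau_2^2\big)\\
\text{s.t.}\quad & \frac{q_0(\tau)-t}{100}\le0,\qquad \frac{q_1(\tau)-t}{1000}\le0,\qquad \frac{q_2(\tau)-t}{1000}\le0,\\
& \tau_0,\tau_1,\tau_2\ge0.
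\end{aligned} \tag{9}$$

The values in Table 5 are exact.

| $(\tau,t)$ | $f$ | $\phi$ | next point | the step lowers |
|---|---|---|---|---|
| $(V_0,0)$ | 1 | 0.21 | $(V_1,0)$ | $f$ |
| $(V_1,0)$ | 0.5 | 0.64 | $(V_2,0)$ | $h$ |
| $(V_2,0)$ | 1.5 | 0.064 | $(V_0,0)$ | $f$ |

Table 5

**Theorem 3.** Let $\gamma\le0.9$ and let $\Delta_0$ be sufficiently large. Consider problem (9), or any convex QCQP with coefficients sufficiently close to those of (9). There is a nonempty relatively open set of initial pairs $(x_0,\mu_0)$ with $\mu_0\ge0$ from which Algorithm A with exact Hessians accepts every full step and approaches a cycle of three infeasible points.

*Proof.* We first compute the steps for (9), without the scaling factors. Suppose that $\tau=V_j$, that $q_{j-1}\le t$ has multiplier $1$, and that the other quadratic constraints have multiplier $0$.

By (6), the point $(V_{j+1},0)$ is feasible for (2), and $q_j\le t$ is its only active quadratic constraint. The $t$-component of (5) gives this constraint the multiplier $1$. The $\tau$-components give the gradient of

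$$\ell_j-6p_{j-1}+\tfrac12\tau_0+\tau_2+\tau_{j+1}.$$

By Table 3, the function $\ell_j-6p_{j-1}$ is smaller at $V_{j+1}$ than at the other two vertices by at least $3$. The remaining terms change these differences by at most $2$. Hence both bounds active at $V_{j+1}$ have positive multipliers, and the full steps follow Table 5.

Each step satisfies (3) strictly, since $0.64^2<0.5$, $0.064^2<0.64^2/10$ and $0.21^2<0.5$.

Each of the three subproblems has a positive definite Hessian and three independent active constraints with positive multipliers. By the implicit function theorem, the map $\Phi:(x,\mu)\mapsto(x',\mu')$ is continuously differentiable near the cycle, jointly in the pair and the coefficients of the problem.

For (9), the map $\Phi^3$ is constant near each pair of the cycle. One step makes $\tau$ exact, because $\tau'$ is a vertex. The next makes $t$ and the multipliers of the quadratic constraints exact. The third makes the multipliers of the bounds exact.

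For nearby coefficients, $\Phi^3$ therefore maps a small closed ball into itself and is a contraction there. Its fixed point gives an attracting cycle near the original one. If the ball and the perturbation are small enough, all iterates remain infeasible and all steps remain safe. Lemma 1 completes the proof. □

In particular, the cycle persists when all six constraints are made strongly convex. Its period cannot be shortened.

**Theorem 4.** On a convex QCQP, suppose that full steps lead from $(x,\mu)$ to $(x',\mu')$ and back to $(x,\mu)$. Then $x'=x$.

*Proof.* Put $d=x'-x$. The two stationarity conditions are

$$\begin{aligned}
g(x')+(A(x')-A(x))\mu+A(x)\mu'&=0,\\
g(x)+(A(x)-A(x'))\mu'+A(x')\mu&=0.
\end{aligned}$$

Subtract the second from the first and multiply by $d^T$. This gives

$$d^T\nabla^2f\,d+\sum_i\mu_i'\,\nabla c_i(x')^Td+\sum_i\mu_i\,\nabla c_i(x)^T(-d)=0. \tag{10}$$

If $\mu_i'>0$, the linearization of $c_i$ at $x$ is active at $x'$, so $c_i(x')=\frac12d^T\nabla^2c_i\,d\ge0$. Feasibility of the return step then gives $\nabla c_i(x')^Td\ge c_i(x')\ge0$.

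Thus the first sum in (10) is nonnegative, and by symmetry so is the second. Since $\nabla^2f$ is positive definite, $d=0$. □

If all constraints are affine, one full step solves (1). Theorem 3 shows that three quadratic constraints, together with bounds, suffice for cycling. We have not settled the case of one or two quadratic constraints.

Our runs are accepted because Step 3 admits any step that sufficiently improves one measure relative to the current point. They do not contradict the convergence theory of filters that retain their entries [7], or of methods with a shrinking bound on the violation [9, 10].
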